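# On Lower Bounds & Asymptotically Optimal Codeword Distributions for Random Code Ensembles on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest average block error probability that random coding can reach on the additive white Gaussian noise channel. Codewords of length $N$ are drawn independently from a common distribution with mean signal-to-noise ratio at most $P$. For every blocklength and rate, the optimum lies between $1-5(N/P)^{1/3}$ and $1$ times the value of a water-filling problem.

For long blocks, rates bounded below capacity, and $P$ bounded away from zero, the optimum is found up to a factor $1+o(1)$. If $P/N\to\infty$, it is attained by a *punctured* spherical ensemble. At half a bit or more below capacity, four symbols are punctured. If $P/N\to0$, it is attained by the uniform spherical ensemble. If $P/N$ has a finite positive limit, the uniform spherical ensemble loses a constant factor given by a one-dimensional variational problem.

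## I. Introduction

A random code ensemble is specified by the distribution of its codewords. On the additive white Gaussian noise (AWGN) channel, two choices dominate the literature. Shannon [1] draws codewords uniformly from a sphere. The independent identically distributed (i.i.d.) Gaussian ensemble is easier to handle, but has a worse error exponent [2].

Müller [3] calculates the exact average block error probability of both ensembles and observes that their ranking is reversed for short blocks and high rates. At a signal-to-noise ratio (SNR) of 20 dB and 3 bits per symbol, the Gaussian ensemble wins for blocklengths below 17. It can even fall below Shannon's sphere packing bound for spherical codes. This raises the questions of how much the radial dimension can gain and which distribution uses it best.

Several works come close to these questions. Elkayam and Feder [4] show that choosing the codeword distribution is a convex program and give optimality conditions. Zlatanov [5] analyzes the spherical ensemble at fixed blocklength and high SNR. Bao et al. [6] use volume-filling codebooks on multiuser channels. Vazquez-Vilar [7] gives converses under maximal and average power constraints. Taricco [8] shows that Shannon's bound asymptotically survives a maximal power constraint at fixed SNR and fixed error probability. To our knowledge, neither the best ensemble nor its error probability has been determined beyond the exponent.

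The contributions are listed below. *Long blocks* means that $N\to\infty$, the SNR $P$ is bounded away from zero, and the gap $C-R$ to capacity tends to a positive, possibly infinite, limit. We put $\rho=\min\{1,\lim 4^{C-R}-1\}$. *Optimal* means optimal up to a factor $1+o(1)$ among all ensembles with i.i.d. codewords and the same constraint on mean power.

- For all blocklengths and rates, the optimum is bracketed with relative error at most $5(N/P)^{1/3}$, see (14).
- For long blocks and $P/N\to\infty$, it is optimal to puncture $k=2+2/\rho$ symbols of a spherical code of length $N+k$, with a natural extension to non-integer $k$, see (19). The choice $k=4$ is also optimal for fixed $N$ and $C-R\to\infty$.
- For long blocks, $P/N\to\infty$, and $\rho<1$, no code of the same average power beats this ensemble by more than the factor $\Gamma(1-\rho)+o(1)$, see (22).
- For long blocks and $\ln P=o(N)$, the uniform spherical ensemble is optimal if and only if $P/N\to0$. Its loss is a constant if $P/N$ has a finite positive limit, and $(P/N)^{\rho/2+o(1)}$ if $P/N\to\infty$, see (30), (34), and (35). The Gaussian ensemble is exponentially worse than the spherical one throughout this range, see (36).

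Some ingredients are classical. Optimizing a local density of points is the idea of high-resolution quantization [9], and the local problem here is coding without a power constraint [10]. The punctured densities are the known maximizers of Rényi entropy [11]. For $k=4$, they are Epanechnikov's parabola [12]. The main work lies in the lower bounds, which hold for all distributions while $N$ and $P$ vary jointly.

Section II introduces the method. Sections III, IV, and V treat the punctured spherical, the uniform spherical, and the i.i.d. Gaussian ensemble, respectively. Section VI concludes. Two technical proofs are given in the appendix.

## II. The Ball Counting Method

The channel maps a codeword $\mathbf c\in\mathbb R^N$ to $\mathbf y=\mathbf c+\mathbf z$ with standard Gaussian noise $\mathbf z$. The component of $\mathbf z$ along $\mathbf c$ is called $z_{\rm r}$; for $\mathbf c=\mathbf 0$, any direction may be used. The capacity is $C=\frac12\log_2(1+P)$.

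The ensemble $\mu$ consists of $M=2^{NR}\ge2$ independent codewords with distribution $\mu$. It is *admissible* if $\mathsf E\|\mathbf c\|^2\le NP$. Its average block error probability under maximum-likelihood decoding is $P_{\rm e}(\mu)$, and
$$P_{\rm e}^*=\inf_{\mu\text{ admissible}}P_{\rm e}(\mu).$$
We write $S(b)$ for the error probability of the uniform spherical ensemble of radius $b$, and put $a=\sqrt{NP}$. The function $S$ is nonincreasing, since shrinking a codebook is equivalent to adding noise.

Let $\varphi(r)=(2\pi)^{-N/2}{\rm e}^{-r^2/2}$. Let $B(\mathbf y,r)$ be the closed ball of radius $r$ around $\mathbf y$, with volume $\omega_Nr^N$. The likelihood of $\mathbf c$ equals $\int_0^\infty 1_{\mathbf c\in B(\mathbf y,r)}\,r\varphi(r)\,{\rm d}r$. The error probability of a fixed code is $1/M$ times the integral over $\mathbf y$ of the sum of all likelihoods minus the largest one. If $J(\mathbf y,r)$ counts the codewords in $B(\mathbf y,r)$, it therefore equals
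$$\frac1M\iint\big(J(\mathbf y,r)-1\big)_+\,r\varphi(r)\,{\rm d}r\,{\rm d}\mathbf y.\tag{1}$$
For $u\ge0$, define
$$g(u)=1-(1-u)_+^{M-1},\qquad G(u)=\int_0^ug(x)\,{\rm d}x.\tag{2}$$
In an ensemble, $J$ is binomial with parameters $M$ and $u=\mu(B(\mathbf y,r))$. Thus, $\mathsf E(J-1)_+=Mu-1+(1-u)^M=MG(u)$, and
$$P_{\rm e}(\mu)=\iint G\big(\mu(B(\mathbf y,r))\big)\,r\varphi(r)\,{\rm d}r\,{\rm d}\mathbf y.\tag{3}$$
If ties have probability zero, we also have the extreme value formula of [3],
$$P_{\rm e}(\mu)=\mathsf E\,g\big(\mu(B(\mathbf c+\mathbf z,\|\mathbf z\|))\big).\tag{4}$$

Since $G$ is convex, (3) shows that averaging $\mu$ over all rotations cannot increase $P_{\rm e}$. Since $g$ is nondecreasing and concave with $g(0)=0$,
$$\min\{1,\lambda\}\,g(u)\le g(\lambda u)\le\max\{1,\lambda\}\,g(u).\tag{5}$$
Hence, $G(pu)\ge p^2G(u)$ for $p\le1$. If $\mu'$ is $\mu$ conditioned on a set of probability $p$, this gives
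$$P_{\rm e}(\mu)\ge p^2P_{\rm e}(\mu').\tag{6}$$
Keeping only one wrong codeword and applying Jensen's inequality to the Gaussian tail function ${\rm Q}$, we also get
$$P_{\rm e}(\mu)\ge {\rm Q}\Big(\sqrt{\mathsf E\|\mathbf c\|^2/2}\Big).\tag{7}$$

In asymptotic statements, $M$ and $P$ may depend on $N$. The regime of long blocks is
$$N\to\infty,\qquad P\ge P_0>0,\qquad 4^{C-R}=(1+P)M^{-2/N}\to\beta\in(1,\infty],\tag{8}$$
and $\rho=\min\{1,\beta-1\}$. The symbol $\sim$ means that the ratio tends to 1, and $\asymp$ means that it stays between positive constants.

We repeatedly use the following power law (see appendix for proof). Let $N\to\infty$ with $n-N$ and $n'-N$ bounded. Let $r$ be chi distributed with $n$ degrees of freedom, and let $t=t_N>0$ satisfy $(Mt)^{-2/n'}/N\to\beta\in(1,\infty]$. If the law of $r$ is reweighted in proportion to $g(tr^{n'})$, then
$$r^2/N\to1+\rho\quad\text{in mean}.\tag{9}$$
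Under the original law, for every sequence $\lambda$ with $\ln\lambda=o(N)$,
$$\mathsf E\,g(\lambda tr^{n'})=\lambda^{\rho+o(1)}\,\mathsf E\,g(tr^{n'}).\tag{10}$$
If $\beta<2$, both statements also hold with the step function $\bar g(u)=1_{u>1/M}$ in place of $g$.

## III. Punctured Spherical Ensemble

### A. Upper Bound

In this section, $(\mathbf z,r)$ is independent of $\mathbf c$ and has the joint density $r\varphi(r)1_{\|\mathbf z\|\le r}$. Then $\mathbf z$ is standard Gaussian, and $r$ is chi distributed with $N+2$ degrees of freedom. Given $r$, the noise is uniform in $B(\mathbf 0,r)$, so $\mathsf E[z_{\rm r}^2|r]=r^2/(N+2)$. With $V=\omega_Nr^N$, define
$$h(s)=\mathsf E\,g(sV),\qquad H(s)=\int_0^sh(x)\,{\rm d}x=\mathsf E\,\frac{G(sV)}V.\tag{11}$$
The function $h$ is continuous, concave, and strictly increasing from 0 to 1. In particular, $H(\lambda s)\le\lambda^2H(s)$ for $\lambda\ge1$.

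Let $\mu$ have a density $f$. Then $\mu(B(\mathbf y,r))$ is the average of $Vf$ over the ball. Jensen's inequality in (3) gives
$$P_{\rm e}(f)\le\int H(f(\mathbf y))\,{\rm d}\mathbf y.\tag{12}$$
Thus, $P_{\rm e}^*$ is at most
$$W(P)=\inf\Big\{\int H(f):\ f\ge0,\ \int f=1,\ \int\|\mathbf y\|^2f\le NP\Big\}.\tag{13}$$

### B. Lower Bound for All Ensembles

We now show that for all $N\ge1$, $M\ge2$, and $P>0$,
$$\boxed{\Big[1-5\,(N/P)^{1/3}\Big]W(P)\le P_{\rm e}^*\le W(P).}\tag{14}$$

Let $H^*(\ell)=\sup_{s\ge0}[s\ell-H(s)]$. It equals $\int_0^{\ell_+}h^{-1}$ for $\ell<1$ and is infinite for $\ell>1$. Take any function $\ell(\mathbf y)$ that is almost everywhere below 1 and has $\int H^*(\ell)<\infty$. Put $f_0=h^{-1}(\ell_+)$. In (3), bound $G$ by its tangent at $u_0=Vf_0(\mathbf y)$, i.e.,
$$G(u)\ge g(u_0)\,u-[u_0g(u_0)-G(u_0)].$$
Integration over $r$ turns the bracket into $f_0h(f_0)-H(f_0)=H^*(\ell)$. Therefore,
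$$P_{\rm e}(\mu)\ge\mathsf E\,g\big(Vf_0(\mathbf c+\mathbf z)\big)-\int H^*(\ell).\tag{15}$$

*Choice of $\ell$.* Fix $T\ge2$ and define $P'$ by $NP'=NP+2T\sqrt{NP}+4NT^2$. Relaxing $\int f=1$ to $1\le\int f<\infty$ does not change (13). The result is a convex program with a finite value, two inequality constraints, and a strictly feasible point. Such a program has nonnegative multipliers for which the infimum of the Lagrangian equals its value [13, Sec. 8.3].

Let $\alpha_0,\alpha_1$ be these multipliers at power $P'$. Put $\ell(\mathbf y)=\alpha_0-\alpha_1\|\mathbf y\|^2$ and $\Lambda=\alpha_0-\alpha_1NP'$. Pointwise minimization gives the water-filling formula
$$W(P')=\Lambda+\inf_f\int[H(f)-\ell f]=\Lambda-\int H^*(\ell).\tag{16}$$
Since this is finite, $\ell(\mathbf y)<1$ for $\mathbf y\ne\mathbf 0$. Inserting $\lambda f$ with $f$ feasible and $\lambda>1$ into the infimum yields $W(P')\le(1-\lambda)\Lambda+\lambda^2W(P')$. Letting $\lambda\downarrow1$ shows that $\Lambda\le2W(P')$.

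*Effect of the noise.* Fix $\mathbf c$. Call the noise *bad* if $z_{\rm r}>T$ or $r^2>4NT^2$. If it is not bad, then
$$\|\mathbf c+\mathbf z\|^2\le D=\|\mathbf c\|^2+2T\|\mathbf c\|+4NT^2,$$
and hence $f_0(\mathbf c+\mathbf z)\ge s=h^{-1}((\alpha_0-\alpha_1D)_+)$.

The error probability may be tiny, so we need a relative bound on the contribution of bad noise. The conditional probability of bad noise is nondecreasing in $r$, while $g(sV)/V$ is nonincreasing in $r$. The two are therefore negatively correlated under any law of $r$. We apply this to the law $\widetilde\Pr$ reweighted by $V$ and get
$$\mathsf E[g(sV)1_{\rm bad}]\le\widetilde\Pr({\rm bad})\,h(s).$$
Under $\widetilde\Pr$, the radius has $2N+2$ degrees of freedom. Thus, $r^2$ has mean at most $4N$, and the symmetric variable $z_{\rm r}$ has variance at most 2. Markov's inequality gives $\widetilde\Pr({\rm bad})\le2/T^2$.

For admissible $\mu$, we have $\mathsf ED\le NP'$ and thus $\mathsf E\,h(s)\ge\Lambda$. Now (15) and (16) yield
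$$P_{\rm e}(\mu)\ge\Big(1-\frac2{T^2}\Big)\Lambda-\int H^*(\ell)\ge\Big(1-\frac4{T^2}\Big)W(P').$$

*Return to power $P$.* If $f$ is feasible at $P'$ and $\lambda^2=P'/P$, then $\lambda^Nf(\lambda\mathbf y)$ is feasible at $P$. Its objective is at most $\lambda^N\int H(f)$. Hence,
$$W(P')\ge(P/P')^{N/2}\,W(P)\ge\big(1-T\sqrt{N/P}-2T^2N/P\big)W(P).$$
Let $x=(N/P)^{1/3}$. We may assume $x<\frac15$, since the lower bound in (14) is trivial otherwise. The choice $T=2/\sqrt x$ gives the overall factor $(1-x)(1-2x-8x^2)\ge1-5x$. This proves (14).

### C. Number of Punctured Symbols

Draw a point uniformly from the sphere of radius $\sqrt{(N+k)P}$ in $N+k$ dimensions, and delete $k$ coordinates. The remaining word has the density
$$f_k(\mathbf y)=s_0\,\xi(\mathbf y)_+^{k/2-1},\qquad\xi(\mathbf y)=\frac{(N+k)P-\|\mathbf y\|^2}{kP},\tag{17}$$
where
$$s_0=\frac{\Gamma(\frac{N+k}2)}{\Gamma(\frac k2)\,[\pi(N+k)P]^{N/2}}\Big(\frac k{N+k}\Big)^{k/2-1}.\tag{18}$$
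These formulas define the *punctured spherical ensemble* for every real $k>0$. Its mean energy is $NP$, i.e., $\int f_k\xi=1$. The two ensembles compared in [3] are the limits $k\to0$ and $k\to\infty$.

Assume either (8) with $P/N\to\infty$, or $N$ fixed with $MP^{-N/2}\to0$. In the second case, put $\rho=1$. We show that
$$\boxed{P_{\rm e}^*\sim P_{\rm e}(f_k)\sim\frac{h(s_0)}{1+\rho}\qquad\text{for }k=2+\frac2\rho.}\tag{19}$$
Note that $h(s_0)$ is a single integral over a chi density.

Put $h_0=h(s_0)$. In the first case, Stirling's formula gives $s_0\omega_N\asymp a^{-N}$. Thus, (10) applies with $t=s_0\omega_N$, $n=N+2$, and $n'=N$. In the second case, $Ms_0\to0$, and dominated convergence gives $h(\lambda s_0)\sim(M-1)\lambda s_0\,\mathsf EV$ for fixed $\lambda$. In both cases, we conclude that

- $h(\lambda s_0)/h_0\to\lambda^\rho$ uniformly for bounded $\lambda\ge0$, and
- eventually, $h(u^{2/\rho}s_0)\ge uh_0$ for all $2\le u\le N+2$.

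Here, uniformity follows from monotonicity. Since $k/2-1=1/\rho$, we obtain, uniformly for bounded $\xi\ge0$,
$$\frac{H(f_k)}{s_0h_0}=\int_0^{\xi^{1/\rho}}\frac{h(\lambda s_0)}{h_0}\,{\rm d}\lambda\to\frac{\xi^{1+1/\rho}}{1+\rho},\qquad
\frac{H^*(h_0\xi)}{s_0h_0}=\int_0^\xi\frac{h^{-1}(uh_0)}{s_0}\,{\rm d}u\to\frac{\rho\,\xi^{1+1/\rho}}{1+\rho}.$$
Both expressions are at most $(2+\xi)^{1+2/\rho}$. For the first, this follows from the concavity of $h$. For the second, it follows from the second item above and $\xi\le N+2$.

We integrate them with respect to $s_0\,{\rm d}\mathbf y$ over the ball $\{\xi>0\}$. The image of this measure under $\xi$ is a multiple of the law of $\frac{N+k}k$ times a beta variable with parameters $1$ and $N/2$. The multiple is fixed by $\int f_k=1$. All moments of this measure are therefore bounded in $N$, and the limits may be integrated. As $\int s_0\xi_+^{1+1/\rho}=\int f_k\xi=1$, we get
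$$\int H(f_k)\sim\frac{h_0}{1+\rho},\qquad\int H^*(h_0\xi)\sim\frac{\rho\,h_0}{1+\rho}.\tag{20}$$

Every feasible $f$ in (13) satisfies $\int f\xi\ge1$ and $H(f)\ge h_0\xi f-H^*(h_0\xi)$. Thus,
$$h_0-\int H^*(h_0\xi)\le W(P)\le\int H(f_k).$$
Together with (12), (14), and (20), this proves (19).

If the rate is at least half a bit below capacity, then $\rho=1$ and $k=4$. For fixed $N$ and $MP^{-N/2}\to0$, the optimum takes the closed form
$$P_{\rm e}^*\sim(M-1)\,\frac{N+2}{N+4}\,\frac{N!}{\Gamma(1+\frac N2)}\Big(\frac2{(N+4)P}\Big)^{N/2}.\tag{21}$$

### D. Lower Bound for All Codes

Assume (8), $P/N\to\infty$, and $\beta<2$, and let $k=2+2/\rho$. We show that every code with $\frac1M\sum_i\|\mathbf c_i\|^2\le NP$ has error probability at least
$$\frac{1-o(1)}{\Gamma(1-\rho)}\,P_{\rm e}(f_k).\tag{22}$$
The factor $\Gamma(1-\rho)$ is familiar from the exact asymptotics of random coding [14].

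Let $\mu$ be the empirical distribution of the code. Then (1) is (3) with $g$ replaced by the step function $\bar g$. Minimizing it over all distributions is a form of the minimax converse [15]. Define $\bar h(s)=\Pr(MsV>1)$, $\bar h_0=\bar h(s_0)$, and $\bar H^*$ accordingly. The proofs of (15) and of the second relation in (20) do not use the concavity of $g$, so both remain valid. We apply (15) with $\ell=\bar h_0\xi$.

Let $T=(P/N)^{1/4}$ and keep only the noise with $z_{\rm r}\le T$ and $r^2\le2N$. Such noise raises the energy by at most $2T\|\mathbf c\|+2N$. Moreover, $\Pr(z_{\rm r}>T|r)\le T^{-2}$ for $r^2\le2N$. The expectation in (15) is thus at least
$$(1-T^{-2})\Big[\bar h_0\Big(1-\frac{2T\sqrt{NP}+2N}{kP}\Big)-\Pr(r^2>2N)\Big].$$
By (9) and $\beta<2$, we have $\Pr(r^2>2N)=o(\bar h_0)$. Hence, the error probability is at least $(1-o(1))\,\bar h_0/(1+\rho)$.

It remains to compare $\bar h_0$ with $h_0$. If $U$ has the distribution function $g$, then $h_0=\mathsf E\,\bar h(s_0/(MU))$. The density of $\ln V$ is log-concave, so $\ln\bar h$ is concave in $\ln s$. By (10), its slope $\rho_N$ at $s_0$ tends to $\rho$. Since $M\to\infty$,
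$$\frac{h_0}{\bar h_0}\le\mathsf E(MU)^{-\rho_N}=\frac{\Gamma(1-\rho_N)\Gamma(M)}{M^{\rho_N}\Gamma(M-\rho_N)}\to\Gamma(1-\rho).$$
With (19), this proves (22).

## IV. Uniform Spherical Ensemble

Let $N\ge3$. Let $\Omega(x)$ be the probability that one coordinate of a uniformly random unit vector is at least $x$. This function is convex on $[0,\infty)$. For $\theta\le\pi/2$,
$$\Omega(\cos\theta)=\gamma_N\sin^{N-1}\theta\int_0^1\frac{(N-1)x^{N-2}\,{\rm d}x}{\sqrt{1-x^2\sin^2\theta}},\qquad\gamma_N=\frac{\omega_{N-1}}{N\omega_N}\asymp\frac1{\sqrt N}.\tag{23}$$

### A. The Thin Shell Lower Bound

Let the radius $b=\|\mathbf c\|$ lie in an interval $[b_-,b_+]\subset(0,\infty)$ of length $\delta$. Let $m=\mathsf Eb$ be its mean and $\eta=1/\mathsf E\,b^{-1}\le m$ its harmonic mean. We show that, for every $M$,
$$P_{\rm e}(\mu)\ge{\rm e}^{-\delta^2/8}\Big[S(\eta)-{\rm e}^{\eta\delta-\eta^2/2}\Big].\tag{24}$$
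A related bound for codes [8, Lemma 3] compares with the outer radius. A constraint on mean power requires the comparison with a mean radius.

We may assume that $\mu$ is rotationally invariant. In (3), put $q=\|\mathbf y\|$ and substitute $\tau=(q^2-r^2)/2$. With $q$ chi distributed with $N$ degrees of freedom, this gives
$$P_{\rm e}(\mu)=\mathsf E_q\int_{\mathbb R}{\rm e}^\tau\,G\Big(\mathsf E_b\,\Omega\Big(\frac{\tau/b+b/2}q\Big)\Big){\rm d}\tau.\tag{25}$$
The integrand vanishes for $\tau>q^2/2$. The mean of $\tau/b+b/2$ is $v=\tau/\eta+m/2$. For $v\ge\delta$, all arguments of $\Omega$ are nonnegative, because
$$2\tau+b^2\ge2\eta\delta-\eta b_++b_-^2\ge(\eta-b_-)^2.$$
Jensen's inequality applies on this range and yields
$$P_{\rm e}(\mu)\ge{\rm e}^{-\eta(m-\eta)/2}\,\mathsf E_q\int_\delta^\infty\eta\,{\rm e}^{\eta v-\eta^2/2}\,G\big(\Omega(v/q)\big)\,{\rm d}v.$$
With the lower limit $-\infty$, the expected integral would equal $S(\eta)$ by (25). As $G\le1$ on $[0,1]$, the missing part is at most ${\rm e}^{\eta\delta-\eta^2/2}$. Finally, $\mathsf E[(b-b_-)(b_+-b)/b]\ge0$ is equivalent to
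$$\eta(m-\eta)\le(\eta-b_-)(b_+-\eta),$$
and the right-hand side is at most $\delta^2/4$. This proves (24).

For $\delta\le1$ and $b_-\to\infty$, the subtracted term in (24) is negligible by (7). For bounded $b_+$, (7) bounds $P_{\rm e}(\mu)$ by a positive constant. Shells of thickness $\delta\le1$ therefore satisfy
$$P_{\rm e}(\mu)\ge(1-o(1))\,{\rm e}^{-\delta^2/8}S(m)\ \text{ as }b_-\to\infty,\qquad P_{\rm e}(\mu)\ge c_0S(b_+).\tag{26}$$
Here, $c_0>0$ is an absolute constant, and the second bound holds for all $b_-\ge0$.

### B. Radii of Good Ensembles

Assume (8) and $\ln P=o(N)$. Then there is a $\kappa>0$ such that for large $N$ and all $0\le u\le1$ (see appendix for proof),
$$S((1-u)a)\ge\tfrac12\,{\rm e}^{\kappa Nu}S(a),\tag{27}$$
$$S((1+u)a)\ge(1-o(1))\,{\rm e}^{-8Nu}S(a).\tag{28}$$

Now let $P=O(N)$. To find $P_{\rm e}^*$, it suffices to consider admissible $\mu$ with $P_{\rm e}(\mu)\le S(a)$. Put $\Delta=N(\|\mathbf c\|/a-1)$, so that $\mathsf E\Delta\le0$. Choose a constant $w>0$ with $wa/N\le1$, and let $p_j$ be the probability of the shell $-(j+1)w<\Delta\le-jw$. Whenever $j\ge0$ and $p_j>0$, (6), (26), and (27) give
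$$S(a)\ge P_{\rm e}(\mu)\ge\tfrac12c_0\,p_j^2\,{\rm e}^{\kappa wj}S(a).$$
Thus, the negative part of $\Delta$ has an exponential tail, uniformly in $N$ and $\mu$. Since $\mathsf E\Delta\le0$, the positive part has bounded mean, and
$$\mathsf E[\Delta1_{|\Delta|\le T}]\le\mathsf E[|\Delta|1_{\Delta<-T}].$$
For every $\epsilon\in(0,1)$, there is hence a constant $T$ with the following property. If $\mu'$ is $\mu$ conditioned on $|\Delta|\le T$, then
$$P_{\rm e}(\mu)\ge(1-\epsilon)^2P_{\rm e}(\mu'),\qquad\mathsf E_{\mu'}\Delta\le\epsilon.\tag{29}$$

### C. SNR Below the Blocklength

Assume (8) and $P/N\to0$, which includes every fixed SNR. The ensemble $\mu'$ lies in a shell of thickness $2T\sqrt{P/N}\to0$. Its mean radius is at most $(1+\epsilon/N)a$. From (26), (28), and (29), we get
$$P_{\rm e}(\mu)\ge(1-o(1))(1-\epsilon)^2{\rm e}^{-8\epsilon}S(a).$$
As $\epsilon$ is arbitrary,
$$\boxed{P_{\rm e}^*\sim S(a).}\tag{30}$$

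### D. SNR Around and Above the Blocklength

Assume (8), $\ln P=o(N)$, and $\sqrt{N/P}\to\vartheta\in[0,\infty)$. Let $\psi$ be the zero-mean Gaussian density with variance $1+\rho$. For a compactly supported distribution $\nu$ on $\mathbb R$, define
$$F(\nu)=\int_{\mathbb R}[(\nu*\psi)(y)]^{1+\rho}\,{\rm e}^{-\rho\vartheta y}\,{\rm d}y.\tag{31}$$
Let $\nu_0$ be the point mass at zero. Consider rotationally invariant ensembles whose offsets $x=\|\mathbf c\|-a$ stay in a fixed bounded interval and converge in distribution to $\nu$. We first show that
$$P_{\rm e}(\mu)/S(a)\to F(\nu)/F(\nu_0).\tag{32}$$

We use (4) with $r=\|\mathbf z\|$ and $U=\mu(B(\mathbf y,r))$. Put $t=\gamma_Na^{1-N}$ and $U_0=tr^{N-1}$. Since $\ln P=o(N)$, the power law applies with $n=N$ and $n'=N-1$. The event $r>a/2$ is negligible, as its probability is at most $2^{N/2}{\rm e}^{-a^2/16}$, while $\mathsf E\,g(U_0)\ge t/2={\rm e}^{-O(N\ln a)}$.

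For $r\le a/2$, the ball cuts from the sphere of radius $b=a+x'$ either nothing or a cap of half-angle $\theta<\pi/2$ with
$$b^2\sin^2\theta=r^2-d^2,\qquad d=\frac{\|\mathbf y\|^2+r^2-b^2}{2\|\mathbf y\|}.$$
By (23) and $(a/b)^N=O(1)$, the ratio $U/U_0$ is bounded by a constant.

Now reweight by $g(U_0)$. This leaves $x$ and the direction of the noise unchanged and independent of $r$. Put $\zeta=\sqrt{(1+\rho)N}\,z_{\rm r}/r$. Its law converges to $\psi$, and $z_{\rm r}-\zeta\to0$ in probability by (9). From $\|\mathbf y\|^2=(a+x)^2+2(a+x)z_{\rm r}+r^2$ and $N/a\to\vartheta$, we find
$$d=x+\zeta-x'+(1+\rho)\vartheta+o(1)$$
in probability, uniformly in $x'$. By (23), $U/[U_0K(x+\zeta)]\to1$ in probability, where
$$K(y)=\int\exp\Big(-\vartheta x'-\frac{(y-x'+(1+\rho)\vartheta)^2}{2(1+\rho)}\Big)\nu({\rm d}x').$$
The function $K$ is positive, continuous, and bounded. Expanding the square shows that $K(y)=K_0\,{\rm e}^{-\vartheta y}(\nu*\psi)(y)$, with $K_0>0$ independent of $\nu$.

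By (5), the quotient $[g(U)-g(K(x+\zeta)U_0)]/g(U_0)$ is bounded on $r\le a/2$ and tends to zero in reweighted probability. Since $x+\zeta$ is independent of $r$, (10) gives
$$\frac{P_{\rm e}(\mu)}{\mathsf E\,g(U_0)}\to\int K(y)^\rho\,(\nu*\psi)(y)\,{\rm d}y=K_0^\rho F(\nu).\tag{33}$$
Dividing by the same relation for the sphere proves (32).

*The case $\vartheta>0$.* Let $L$ be the infimum of $F(\nu)/F(\nu_0)$ over all compactly supported $\nu$ with mean zero. Then
$$\boxed{P_{\rm e}^*\sim L\,S(a),\qquad0<L<1.}\tag{34}$$
To see this, note that shifting $\nu$ by $x_0$ multiplies $F$ by ${\rm e}^{-\rho\vartheta x_0}$. A compactly supported $\nu$ with any negative mean gives an admissible ensemble for large $N$. Thus, $\limsup P_{\rm e}^*/S(a)\le L$.

Conversely, the offsets of $\mu'$ in (29) are bounded. Every subsequential limit $\nu$ of their laws has mean at most $\epsilon/\vartheta$. Along that subsequence,
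$$\liminf\frac{P_{\rm e}(\mu)}{S(a)}\ge(1-\epsilon)^2\frac{F(\nu)}{F(\nu_0)}\ge(1-\epsilon)^2{\rm e}^{-\rho\epsilon}L.$$
Applied to nearly optimal $\mu$, this proves the convergence to $L$. It also proves $L>0$, because $F(\nu)>0$.

For $L<1$, start from $\nu_0$, move mass $p$ to $-x_0$, and shift the result by $px_0$. At $p=0$, the right derivative of $F/F(\nu_0)$ is
$$-\rho\vartheta x_0-(1+\rho)+\frac{1+\rho}{F(\nu_0)}\int\psi(y)^\rho\,{\rm e}^{-\rho\vartheta y}\,\psi(y+x_0)\,{\rm d}y.$$
The integral is bounded in $x_0$, so the derivative is negative for large $x_0$.

*The case $\vartheta=0$.* By (33), $S(a)\asymp\mathsf E\,g(U_0)$. The chi densities with $N+2$ and $N$ degrees of freedom have the ratio $r^2/N$. So (19) gives $P_{\rm e}^*\asymp\mathsf E[(r^2/N)\,g(s_0\omega_Nr^N)]$. By (9), both this expectation and $\mathsf E\,g(\sqrt{N/P}\,U_0)$ concentrate on $N\le r^2\le3N$. On that range, $s_0\omega_Nr^N\asymp\sqrt{N/P}\,U_0$. With (5) and (10), we arrive at
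$$P_{\rm e}^*\sim P_{\rm e}(f_{2+2/\rho})=(N/P)^{\rho/2+o(1)}\,S(a).\tag{35}$$

## V. I.i.d. Gaussian Ensemble

Assume (8) and $\ln P=o(N)$, and let $\mu_{\rm G}$ be the i.i.d. Gaussian ensemble of power $P$. For small fixed $u>0$ and large $N$, Cramér's theorem gives $\Pr(\|\mathbf c\|\le(1-u)a)\ge{\rm e}^{-2u^2N}$. This ball splits into at most $a+1={\rm e}^{o(N)}$ shells of thickness at most 1. Applying (6), (26), and (27) to the most probable one yields
$$P_{\rm e}(\mu_{\rm G})\ge{\rm e}^{(\kappa u-4u^2)N-o(N)}\,S(a).\tag{36}$$
The exponent is positive for small $u$. In the regime (8), the Gaussian ensemble can thus beat the sphere only while $N=O(\ln P)$. The best ensemble beats it by a nonvanishing margin even for $N$ proportional to $P$.

Finally, let $N$ be fixed and $MP^{-N/2}\to0$. Let $f$ be a fixed, bounded, almost everywhere continuous density of unit power, and scale its codewords by $\sqrt P$. Then
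$$P_{\rm e}\sim\tfrac12(M-1)\,P^{-N/2}\,\mathsf EV\int f^2.\tag{37}$$
The upper bound follows from (12) and $g(u)\le(M-1)u$. The lower bound follows from Fatou's lemma in (3) after rescaling $\mathbf y$, as $G(u)\sim(M-1)u^2/2$ for $Mu\to0$.

Comparison with (21) gives the limiting loss factors $P_{\rm e}/P_{\rm e}^*$. For the Gaussian ensemble and the uniform distribution in a ball ($k=2$), they are, respectively,
$$\frac{(1+N/4)^{1+N/2}}{\Gamma(2+N/2)}\qquad\text{and}\qquad\frac12\Big(\frac{N+4}{N+2}\Big)^{1+N/2}.$$

| $N$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| i.i.d. Gaussian | 1.051 | 1.125 | 1.333 | 2.025 | 5.382 | 46.89 |
| uniform in a ball | 1.076 | 1.125 | 1.185 | 1.244 | 1.291 | 1.321 |

## VI. Conclusions

For long blocks, rates bounded below capacity, and SNR bounded away from zero, the ratio $P/N$ decides which ensemble with i.i.d. codewords is best. If it vanishes, the uniform spherical ensemble cannot be improved by any constant factor. If it diverges, puncturing $2+2/\rho$ symbols of a spherical code is asymptotically optimal. In between, the gain is given by (34).

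The results on the optimal distribution are asymptotic. The bound (14) holds for all parameters, but is informative only for $P>125N$. It does not identify the best ensemble at the 20 dB operating point of [3].

## Appendix

### Power Law

Put $x=r^2/N$ and $x_*=(Mt)^{-2/n'}/N\to\beta$. Since $0.3\min\{1,Mu\}\le g(u)\le\min\{1,Mu\}$, the reweighted density of $x$ is within constant factors of the probability density proportional to
$$x^{n/2-1}\,{\rm e}^{-Nx/2}\min\{1,(x/x_*)^{n'/2}\}.$$
The logarithm of this function is concave. Its maximum lies at the median of $(n-2)/N$, $x_*$, and $(n+n'-2)/N$, which tends to $1+\rho$. For large $N$, the logarithm remains concave on $(0,3]$ after adding $Nx^2/40$.

Fix $\epsilon\in(0,\frac12)$. At distance at least $\epsilon$ from the mode, the slope of the logarithm has magnitude at least $\epsilon N/20$. Every further step of length $\epsilon$ thus reduces the tail probability at least by the factor ${\rm e}^{-\epsilon^2N/20}$. This proves (9). For $\bar g$ and $\beta<2$, the minimum is replaced by $1_{x>x_*}$. The mode is then $x_*\to1+\rho$, and the same argument applies.

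Substituting $t^{1/n'}r$ as the variable of integration and differentiating gives
$$\frac{{\rm d}\ln\mathsf E\,g(tr^{n'})}{{\rm d}\ln t}=\frac{\tilde{\mathsf E}\,r^2-n}{n'},$$
where $\tilde{\mathsf E}$ is the reweighted expectation. The same holds for $\bar g$. By (9), this slope tends to $\rho$. Multiplying $t$ by ${\rm e}^{o(N)}$ does not affect $x_*\to\beta$. So (10) follows from the mean value theorem.

### Dependence of the Spherical Ensemble on Its Radius

Let $\theta$ be the angle between the transmitted and the received word. By (4), $S(b)=\int_0^\pi g(\Omega(\cos\theta))\,p_b(\theta)\,{\rm d}\theta$, where, up to a factor depending only on $N$,
$$p_b(\theta)=\sin^{N-2}\theta\int_0^\infty q^{N-1}{\rm e}^{-(q^2-2bq\cos\theta+b^2)/2}\,{\rm d}q.$$
If $\chi$ is the norm of the tangential noise, then $\cot\theta=(b+z_{\rm r})/\chi$.

*Proof of (27).* Fix $\epsilon\in(0,1)$ with $1+2\epsilon<\beta$. For $j=1,2$, define acute angles by $\tan^2\theta_j=(1+j\epsilon)/P$, and put $\Omega_j=\Omega(\cos\theta_j)$. By (23), $\Omega(\cos\theta)/\sin^{N-1}\theta$ increases to $\frac12$ at $\theta=\pi/2$. Hence,
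$$M\Omega_2\le\sqrt{1+P}\,\Big(\frac{1+2\epsilon}{4^{C-R}}\Big)^{N/2}\to0,\qquad
\frac{\Omega_2}{\Omega_1}\ge\Big(1+\frac{\epsilon P}{(1+\epsilon)(1+P+2\epsilon)}\Big)^{\frac{N-1}2}\ge{\rm e}^{c_1\epsilon N},$$
where $c_1>0$ depends only on $P_0$. At radius $a$, Cramér's theorem gives
$$\Pr(\theta\ge\theta_2)\ge\tfrac12\Pr\big(\chi^2\ge(1+2\epsilon)N\big)\ge{\rm e}^{-\epsilon^2N-o(N)}.$$
We choose $\epsilon<c_1$. Then $g(\Omega_1)$ is negligible compared with $g(\Omega_2)\Pr(\theta\ge\theta_2)\le S(a)$. For large $N$, the angles $\theta\ge\theta_1$ thus contribute at least half of $S(a)$.

For these angles, we bound the derivative of $p_b$. Let $\frac{1+\epsilon/2}{1+\epsilon}a^2\le b^2\le a^2$, and let $\bar q$ be the mean of $q$ given $\theta$. Define $\sigma$ by $\bar q\cos\theta=(1-\sigma)b$. Then $b\,\partial_b\ln p_b(\theta)=-\sigma b^2$. Integration by parts gives
$$N=\mathsf E[q^2|\theta]-b\bar q\cos\theta\ge\bar q^2-b\bar q\cos\theta.$$
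For $\theta_1\le\theta<\pi/2$, we have $\sigma<1$ and $b^2\tan^2\theta\ge(1+\epsilon/2)N$. The last inequality implies
$$N\ge(1-\sigma)^2(1+\epsilon/2)N-\sigma(1-\sigma)b^2.$$
This rules out $\sigma\le0$, and then yields $\sigma(3N+b^2)\ge\epsilon N/2$. For $\theta\ge\pi/2$, we have $\sigma\ge1$. In both cases, $\sigma b^2\ge c_2N$ with $c_2=c_2(\epsilon,P_0)>0$.

Integration over $b$ gives $p_{(1-u)a}(\theta)\ge{\rm e}^{c_2Nu}p_a(\theta)$ for $\theta\ge\theta_1$ and $0\le u\le u_0$, where $u_0>0$ depends only on $\epsilon$. This proves (27) for $u\le u_0$. Since $S$ is nonincreasing, (27) holds for all $u\le1$ with $\kappa=c_2u_0$.

*Proof of (28).* For $\theta<\pi/2$, the function $\Omega(\cos\theta)$ is proportional to $\int_0^{\tan\theta}x^{N-2}(1+x^2)^{-N/2}\,{\rm d}x$. Hence, $\Omega(\cos\theta)/\tan^{N-1}\theta$ is decreasing in $\theta$. On the event $a+z_{\rm r}\ge a/8$, raising the radius by $ua$ divides $\tan\theta$ by at most $1+8u$. By (5), it divides $g(\Omega(\cos\theta))$ by at most ${\rm e}^{8Nu}$. Therefore,
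$$S((1+u)a)\ge{\rm e}^{-8Nu}\big[S(a)-{\rm Q}(7a/8)\big].$$
The subtracted term is negligible, since $S(a)\ge{\rm Q}(a/\sqrt2)$ by (7) and $a\to\infty$.
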